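# Minimax Histogram Estimation under Local Information Privacy with Bounded Prior

Claude

*Autonomous unpublished manuscript*

***Abstract*—Bounded-prior local information privacy (BP-LIP) limits the ratio of posterior to prior for every prior whose entries lie in given intervals. Jiang, Li and Tandon proposed a mechanism for minimizing the mean square error (MSE) when one user holds one bit. We treat $N$ users who hold i.i.d. symbols from any finite alphabet and send one message each.**

**For all intervals, all $N$ and all $\epsilon>0$, we determine the minimax MSE of the histogram up to universal constant factors. (If a symbol is known to have probability above $1/2$, its count is left out of the loss.) One non-interactive mechanism attains the bound for every $N$, and the converse covers sequentially interactive protocols. We also solve two cases exactly at every $\epsilon$. For binary data we give an optimal mechanism for every $N$, which corrects the earlier formula. When all symbols share one interval, we find the minimax MSE for $N=1$ and, if the interval has positive length, its limit as $N\to\infty$.**

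## I. Introduction

Local differential privacy (LDP) protects a user from an untrusted curator without any assumption on the data. Local information privacy (LIP) uses a known prior and can therefore add less noise. Since priors are seldom known exactly, Jiang, Li and Tandon [1] introduced BP-LIP, in which each prior probability is confined to an interval. Their main result [1, Thm. 4] gives perturbation probabilities for one user with one bit.

Later work designs LIP mechanisms for larger alphabets [2], [3]. In the aggregation model of [2] the curator knows the true prior, and bounded priors on larger alphabets are left to numerical optimization. For pointwise maximal leakage, a one-sided relative of LIP, Grosse *et al.* give a binary solution and a convex program for sets of priors [4]. They also give rates for testing and mean estimation when the prior has a uniform lower bound [5]. Under LDP, much is known about rates [6], sharp constants [7], [8], sparse distributions [9] and large budgets [10].

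These results do not give the order of the error under BP-LIP. The notion lies between $\epsilon$-LDP and $2\epsilon$-LDP [1], but for large $\epsilon$ this leaves a gap of order $e^\epsilon$. The answer depends on the intervals.

**Example 1.** *Take $M\ge3$ symbols, $e^\epsilon\ge2M$ and sufficiently many users. With no prior knowledge, the best MSE per user has order $Me^{-\epsilon}$. Theorem 1 below shows that it drops to order $e^{-\epsilon}$ when every probability lies in $[\frac1{2M},\frac3{2M}]$. With the interval $[0,\frac3{2M}]$, it is again of order $Me^{-\epsilon}$.*

We prove three results, all for i.i.d. users who send one message each.

(1) We give a formula for the minimax MSE, up to universal constants, for every finite alphabet, set of intervals, budget and number of users (Theorem 1). The loss covers all symbols except a known majority symbol, if there is one.

(2) For binary data we give an exactly optimal mechanism for every $N$, and the minimax estimator for $N=1$ (Theorem 2). The mechanism of [1] turns out to be private only on part of the parameter range, where it agrees with ours.

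(3) When all symbols share one interval, we give the exact minimax MSE for one user and, for intervals of positive length, its limit for many users (Theorem 3).

We adapt several known tools: staircase mechanisms [11], the binary simulation argument of [11], [12], local hashing [13] (applied to LIP in [2]), thresholding and sparse priors [14], private Assouad bounds [6], and the van Trees inequality [15].

## II. Privacy Definitions

Let $\mathbb D$ be an alphabet of $M\ge2$ symbols. Fix $\epsilon>0$ and put
$$\lambda=e^\epsilon,\qquad \gamma=\frac1{\lambda-1},\qquad \eta=\gamma(1+\gamma)=\frac{\lambda}{(\lambda-1)^2}.$$
The symbols $\lesssim$ and $\asymp$ hide only universal constants.

**Bounded priors:** Let $\mathcal P$ be the nonempty set of distributions with $a_x\le P_x\le b_x$ for all $x$. We tighten the bounds so that each is attained in $\mathcal P$, and we assume $b_x>0$. Put
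$$w_x=b_x-a_x,\quad \theta=1-\sum_xa_x,\quad \theta'=\sum_xb_x-1,\quad \Delta=\min\{\theta,\theta'\},$$
and $W=\sum_xw_x=\theta+\theta'$. Since the bounds are attained, $w_x\le\Delta\le W/2$. Write $\overline P(S)$ and $\underline P(S)$ for the largest and smallest values of $P(S)$ on $\mathcal P$.

**Definition 1** ($\epsilon$-BP-LIP [1]). *A nonzero vector $v\ge0$ is admissible if*
$$\lambda^{-1}\langle P,v\rangle\le v_x\le\lambda\langle P,v\rangle\qquad\text{for all }x\in\mathbb D,\ P\in\mathcal P.\tag{1}$$
*A mechanism $Q$ with a finite output alphabet satisfies $\epsilon$-BP-LIP if every nonzero column $Q(y|\cdot)$ is admissible.*

By Bayes' rule, (1) bounds the ratio of posterior to prior. Admissible vectors have positive entries. When $\mathcal P$ is the whole simplex, the definition is $\epsilon$-LDP.

**Staircases:** By sorting its entries, we can write any $v\ge0$ as
$$v=c\mathbf 1+\sum_{k=1}^{M-1}m_k\mathbf 1_{S_k},\qquad c,m_k\ge0,$$
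where $S_1\subset\dots\subset S_{M-1}$ and $|S_k|=k$. Consider the condition
$$c\ge\gamma\max\Big\{\sum_km_k\overline P(S_k),\ \sum_km_k\big(1-\lambda\underline P(S_k)\big)\Big\}.\tag{2}$$
Let $\Gamma_k=\overline P(S_k)-1+\lambda\underline P(S_k)$. Call $v$ a *staircase* if $\sum_km_k=1$, equality holds in (2), and one of the following holds:

- Exactly one $m_k$ is nonzero.
- Exactly two, $m_j$ and $m_k$, are nonzero, with $\Gamma_j\Gamma_k<0$ and $m_j\Gamma_j+m_k\Gamma_k=0$.

There are finitely many staircases, and each takes two or three values.

**Lemma 1.** *A nonzero $v\ge0$ is admissible if and only if (2) holds. Every admissible vector is a nonnegative combination of $\mathbf 1$ and staircases.*

*Proof.* We use a standard property of probability intervals [16]. Start from $a$ and assign the remaining mass $\theta$ in the order of the chain, filling each symbol up to $b_x$. This prior attains every $\overline P(S_k)$. The reverse order attains every $\underline P(S_k)$. Hence (1) is equivalent to
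$$c+\sum_km_k\overline P(S_k)\le\lambda c,\qquad c+\sum_km_k\le\lambda\Big(c+\sum_km_k\underline P(S_k)\Big),$$
which is (2).

If $v$ is admissible and not constant, subtract a multiple of $\mathbf 1$ to get equality in (2), and scale so that $\sum_km_k=1$. The conditions $\sum_km_k\Gamma_k\ge0$ and $\sum_km_k\Gamma_k\le0$ divide this simplex into two polytopes. On each of them $v$ is linear in $m$. Their vertices are vertices of the simplex or points where the dividing hyperplane crosses an edge, and these give staircases. □

**Distinguishing two priors:** Define the increasing function
$$\kappa(t)=\frac{Nt}{1+\gamma}\ln\Big(1+\frac t\gamma\Big),\qquad t\ge0.$$
It satisfies $\kappa(t/2)\le\kappa(t)/2$ and $\kappa(t)\le Nt^2/\eta$.

**Lemma 2.** *Let $P,P'\in\mathcal P$ satisfy $P'-P=d(\nu'-\nu)$, where $d\ge0$ and $\nu,\nu'$ are distributions. Their output laws $q,q'$ under an $\epsilon$-BP-LIP mechanism satisfy $D_{\rm KL}(q'\|q)\le\kappa(2d)/N$.*

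*Proof.* By (1), the output laws of $\nu$ and $\nu'$ lie between $q/\lambda$ and $\lambda q$, and also between $q'/\lambda$ and $\lambda q'$. Therefore $\|q'-q\|_1\le2d(1-1/\lambda)=2d/(1+\gamma)$, and pointwise
$$|q'-q|\le d(\lambda-1/\lambda)\min\{q,q'\}\le(2d/\gamma)\min\{q,q'\}.$$
Insert these bounds in $D_{\rm KL}(q'\|q)\le\sum_y(q'-q)\ln(q'/q)$. □

## III. Privacy-Preserving Histogram Collection Model

### A. System and Threat Model

Users hold $X_1,\dots,X_N$, drawn independently from an unknown $P\in\mathcal P$. The users and the untrusted curator know $\mathcal P$. User $i$ sends one message through an $\epsilon$-BP-LIP mechanism, which may depend on earlier messages. We call this a *sequential protocol*.

Given the data, a transcript has probability $\prod_iv^i_{X_i}$, where the admissible vectors $v^i$ are determined by the transcript. So for a fixed $P$, the $X_i$ are independent given the transcript. The posterior of $X_i$ is $\pi(P,v^i)$, where
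$$\pi(P,v)_x=P_xv_x/\langle P,v\rangle.\tag{3}$$

### B. Problem Formulation

The curator estimates the counts $H_x=\#\{i:X_i=x\}$ for $x$ in
$$T=\{x:a_x\le1/2\}.$$
Thus $T=\mathbb D$ unless one symbol is known to have probability above $1/2$. That symbol acts as a default answer, whose count is determined by the others. The minimax MSE per user is
$$R_N=\inf\ \sup_{P\in\mathcal P}\ \frac1N\,\mathbb E\sum_{x\in T}(\hat H_x-H_x)^2,$$
where the infimum is over sequential protocols and estimators. For $M=2$ and $N=1$, the loss is that of [1], up to the factor $|T|$.

### C. Main Results

Each symbol has a cost
$$g_x=\max\{b_x,\ 1-\lambda a_x\}\in(0,1].$$
The first term keeps posteriors from falling too far, and the second keeps them from rising too far. Define
$$\Phi=\min\Big\{\sum_{x\in T}\min\{b_x,g_x/\lambda\},\ \ \theta+\sum_{x\in T}\min\{a_x,g_x/\lambda\}\Big\},\tag{4}$$
$$\Psi_N=\inf_{t\ge0}\Big\{N\Delta t+e^{-\kappa(t)}\sum_{x\in T:\,w_x>t}\min\{Nw_x^2,\ \eta g_x\}\Big\}.$$
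Assigning the mass $\theta$ first to the symbols of $T$ that are below $g_x/\lambda$ shows that
$$\Phi=\max_{P\in\mathcal P}\sum_{x\in T}\min\{P_x,g_x/\lambda\}.\tag{5}$$
In particular $0<\Phi\le1$. Since $g_x\ge P_x$, we also have $\overline P(T)\le\lambda\Phi$.

**The mechanism:** Choose the set of symbols to be hashed as
$$G=\begin{cases}T,&\lambda\le2,\\ \{x:a_x\le\frac1{2\lambda}\},&\lambda>2,\ \theta\le\Phi,\\ \{x:b_x\le\frac1{2\lambda}\},&\lambda>2,\ \theta>\Phi.\end{cases}$$
Put $\mu=\overline P(G)$ and $K=\lfloor\lambda\mu\rfloor+2$. Each $x\notin G$ has its own bucket, of weight $c_x=\gamma g_x$. There are also $K$ shared buckets, each of weight $\gamma$. Let $C$ be the sum of all weights.

Each user draws an independent, uniformly random map $h$ from $G$ to the shared buckets. If her symbol lies in bucket $k$, she publishes $(h,J)$, where
$$\Pr(J=j)=\frac{\mathbb 1\{j=k\}+c_j}{1+C}.\tag{6}$$

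**Theorem 1.** *For every $M\ge2$, every $\mathcal P$ as above, every $\epsilon>0$ and every $N\ge1$,*
$$R_N\asymp\Phi+\Psi_N.$$
*Mechanism (6) satisfies $\epsilon$-BP-LIP, does not depend on $N$, and attains the upper bound.*

*Proof.* Each column of (6) is a multiple of $\mathbf 1_S+c_j\mathbf 1$, where $S$ is the content of bucket $j$. It is either constant or satisfies (2), so the mechanism is private.

We next show that
$$g_x\ge\tfrac13\ \text{ on }G,\qquad \mu\le2\Phi,\qquad \eta\sum_{x\in T\setminus G}g_x\le8\Phi.\tag{7}$$
If $\lambda\le2$, then $g_x\ge\max\{a_x,1-2a_x\}\ge1/3$ and $\mu\le\lambda\Phi$, and the last sum is empty.

If $\lambda>2$, let $z=a$ when $\theta\le\Phi$, and $z=b$ otherwise. In both cases (4) gives $\sum_T\min\{z_x,g_x/\lambda\}\le\Phi$. On $G$ we have $g_x\ge1/2$, so the minimum equals $z_x$. Hence $\sum_Gz_x\le\Phi$, which gives $\mu\le\Phi+\theta\le2\Phi$ when $z=a$, and $\mu\le\Phi$ when $z=b$. Off $G$ the minimum is at least $g_x/(2\lambda)$. Since $\eta\le4/\lambda$, this proves (7).

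Now put
$$V(t)=\sum_{x\in G:\,w_x>t}\min\{Nw_x^2,\eta\},\qquad F(t)=N\Delta t+e^{-\kappa(t)}V(t).$$
By (7), $\frac13\inf F\le\Psi_N\le\inf F+8\Phi$. Appendix A shows that (6) achieves error $\lesssim\Phi+\inf F$. Appendix B shows that $R_N\gtrsim\Phi+\inf F$. □

The formula simplifies at both ends of the range of $N$.

*One user.* Here $R_1\asymp\Phi$. If $\theta\le\Phi$, then $t=1$ gives $\Psi_1\le\Phi$. Otherwise $\Phi$ is the first sum in (4), and $t=0$ gives $\Psi_1\le4\Phi$.

*Many users.* Fix $\epsilon$ and intervals of positive length. If $N\Delta t$ stays bounded as $N\to\infty$, then $t\to0$ and $\kappa(t)\to0$. Hence $\Psi_N\to\eta\sum_Tg_x\ge\Phi$, and for all large $N$,
$$R_N\asymp\frac{e^\epsilon}{(e^\epsilon-1)^2}\sum_{x\in T}\max\{b_x,\ 1-e^\epsilon a_x\}.$$
This gives Example 1. Under LDP every $g_x$ equals $1$. A symbol can be much cheaper than that only if $a_x$ is nearly $e^{-\epsilon}$ or larger.

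For binary data, the same costs $g_x$ give the exact optimum.

**Theorem 2.** *Let $\mathbb D=\{0,1\}$ and $P_1\in[a,b]$, with $b>0$ and $a<1$. Thus $g_1=\max\{b,1-\lambda a\}$ and $g_0=\max\{1-a,1-\lambda(1-b)\}$. For every $N$, it is optimal for all users to apply the mechanism $Q^*$ with*
$$Q^*(1|0)=\frac{g_1}{\lambda-1+g_0+g_1},\qquad Q^*(0|1)=\frac{g_0}{\lambda-1+g_0+g_1}.$$
*For $N=1$, the minimax MSE for $X$ is the maximum over $p\in[a,b]$ of*
$$\mathcal E(p)=p(1-p)-\frac{p^2(1-p)^2}{(p+\gamma g_1)(1-p+\gamma g_0)}.$$
*It is attained by the posterior mean under a maximizer $p^*$.*

*Proof.* The columns of $Q^*$ are proportional to the only two staircases, and they sum to $\mathbf 1$. By Lemma 1, every column of a private mechanism $Q$ is a nonnegative combination of them. Summing over the outputs of $Q$ and using linear independence shows that the coefficients form a stochastic matrix. So $Q$ is a post-processing of $Q^*$, as in the binary optimality theorem of [12]. A curator who receives $Q^*$-reports can therefore simulate any sequential protocol. Averaging over the simulation does not increase the MSE.

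Under prior $p$, the least MSE for $Q^*$ is $\operatorname{Var}X-\operatorname{Cov}(X,Y)^2/\operatorname{Var}Y=\mathcal E(p)$. This is positive on $(0,1)$ and zero at the endpoints, so $p^*\in(0,1)$. The risk of the posterior mean under $p^*$ is affine in $p$, is at least $\mathcal E(p)$, and equals it at $p^*$. It is thus the tangent to $\mathcal E$ at $p^*$. Since $\mathcal E'(p^*)(p-p^*)\le0$ on $[a,b]$, its maximum there is $\mathcal E(p^*)$. No estimator does better at $p^*$. □

The mechanism of [1, Thm. 4] has $b$ and $1-a$ in place of $g_1$ and $g_0$. By Lemma 1, it is private only when these values agree. For example, with $a=b=0.1$ and $\lambda=2$, it raises a prior of $0.1$ to a posterior of $0.55$.

The midpoint rule of [1, Thm. 5] can fail even when that mechanism is private. For $[a,b]=[\frac14,\frac12]$ and $\lambda=2$, we have $\mathcal E(\frac38)<0.19<\mathcal E(\frac12)=0.2$. So $p^*\ne\frac38$, and the midpoint estimator has risk above $\mathcal E(p^*)$ at $p^*$.

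Our last result concerns equal intervals. Put $\chi(v)=M\|v\|_2^2/\|v\|_1^2-1$.

**Theorem 3.** *Suppose the tightened bounds are $a_x=a$ and $b_x=b$ for all $x$. Let $\chi$ be the largest value of $\chi(v)$ over staircases. Then for every $\epsilon>0$,*
$$R_1=\frac{M-1-\chi}{M},$$
*and, if $a<b$,*
$$\lim_{N\to\infty}R_N=\frac{(M-1)(M-1-\chi)}{M\chi}.$$
*One non-interactive mechanism attains both values.*

*Proof.* See Appendix C. □

In this case a set of size $k$ has $\overline P=\min\{kb,1-(M-k)a\}$ and $\underline P=\max\{ka,1-(M-k)b\}$. So $\chi$ is the largest of fewer than $M^2$ explicit numbers. For $[a,b]=[0,1]$ the mechanism is subset selection, and the limit is the constant of Ye and Barg [7] minus the sampling variance $1-1/M$.

## IV. Numerical Examples

The table evaluates the limit in Theorem 3. "RR" is the error of $M$-ary randomized response with the least noise allowed by BP-LIP and the usual unbiased estimator. "LDP" is the optimal limit for $[a,b]=[0,1]$.

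| $M$ | $[a,b]$ | $e^\epsilon$ | Best staircase (rescaled) | Optimum | RR | LDP |
|---|---|---|---|---|---|---|
| 3 | $[0.3,0.4]$ | 1.2 | $(39,32,28)$ | 69.6 | 74.2 | 170.0 |
| 4 | $[0.2,0.3]$ | 1.2 | $(102,98,75,75)$ | 108.1 | 196.1 | 271.5 |
| 4 | $[0.2,0.3]$ | 9 | $(83,3,3,3)$ | 0.242 | 0.242 | 0.938 |

In the first two rows the best staircase has three levels, whereas two levels suffice under LDP [11].

## V. Conclusion

We determined the order of the minimax histogram error under BP-LIP for all interval priors, budgets and numbers of users, and we obtained exact solutions for binary data and for equal intervals. The constants in Theorem 1 are large and have not been optimized. We have not determined sharp constants for unequal intervals, the order of the error when a known majority symbol is also scored, or the effect of letting users speak more than once.

## Appendix A: Upper Bound in Theorem 1

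At most one symbol lies outside $T$, and $\lambda\gamma\mu=\mu+\gamma\mu\le2\Phi+\gamma$. By (7),
$$C\le\gamma+8\Phi+(\lambda\mu+2)\gamma\le4\gamma+10\Phi.$$
Thus $1+C\le11(1+\gamma)$, and $1+C\le15$ when $\lambda>2$.

**Step 1: symbols in $T\setminus G$.** These exist only if $\lambda>2$, so $\gamma<1$. The variable $Z_x=(1+C)\mathbb 1\{J=x\}-c_x$ satisfies $\mathbb E[Z_x|X]=\mathbb 1\{X=x\}$. Its conditional variance is $c_x(1+C-c_x)\le15c_x$ if $X\ne x$, and $(1+c_x)(C-c_x)\le2C$ if $X=x$.

Let $\hat H_x$ be the sum of $Z_x$ over users. These symbols contribute at most
$$15\sum_{T\setminus G}\gamma g_x+2\overline P(T)(4\gamma+10\Phi)\lesssim\Phi$$
per user, by (7) and $\gamma\overline P(T)\le\gamma\lambda\Phi\le2\Phi$.

**Step 2: unbiased estimates on $G$.** For $x\in G$ let
$$Z_x=\frac{1+C}{K-1}\big(K\mathbb 1\{J=h(x)\}-\mathbb 1\{J\text{ is shared}\}\big).$$
Given $h$ and the user's bucket $k$, its mean is $(K\mathbb 1\{k=h(x)\}-\mathbb 1\{k\text{ is shared}\})/(K-1)$. Averaging over $h$ gives $\mathbb E[Z_x|X]=\mathbb 1\{X=x\}$. Also $|Z_x|\le1+C$.

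Given $X\ne x$, the bucket $h(x)$ is uniform and independent of $J$. Since $\Pr(J\text{ is shared})\le(\mu+K\gamma)/(1+C)$ and $K-1>\lambda\mu$,
$$\mathbb E\big[Z_x^2\mathbb 1\{X\ne x\}\big]\le(1+C)\frac{\mu+K\gamma}{K-1}\le3\gamma(1+C)\le33\eta.$$

Write $Z_x=P_x+A+B$. If $\lambda>2$, take $A=Z_x\mathbb 1\{X\ne x\}$. If $\lambda\le2$, so that $\gamma\ge1$, take $B=0$. In both cases $A$ and $B$ are centered, and with $\beta=242$,
$$|A|\le\beta(1+\gamma),\qquad\mathbb EA^2\le\beta\eta,\qquad\mathbb EB^2\le\beta P_x.$$
Bars will denote averages over the $N$ users.

**Step 3: a tail bound.** Let $t\in[0,1]$ satisfy $\max\{Nt,N\gamma\}\ge1$. Put $\tau=(3\beta+1)t$ and $\kappa=\kappa(t)$. We claim that
$$N\,\mathbb E\min\{w_x,(|\bar A|-\tau)_+\}^2\lesssim e^{-\kappa}\min\{Nw_x^2,\eta\}.\tag{8}$$
For $\kappa\le1$ this follows from $N\mathbb E\bar A^2\le\beta\eta$.

For $\kappa>1$, put $\ell=\ln(1+t/\gamma)$ and $z=\ell/(\beta(1+\gamma))$. Comparing power series gives $e^s\le1+s+s^2(e^\ell-1)/\ell$ for $|s|\le\ell$. Hence
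$$\ln\mathbb Ee^{\pm zA}\le z^2\beta\eta\,\frac{t}{\gamma\ell}=zt.$$
Since $zNt=\kappa/\beta$, we obtain $\mathbb Ee^{zN(|\bar A|-\tau)}\le2e^{-3\kappa}$. In particular $\Pr(|\bar A|>\tau)\le2e^{-3\kappa}$, which gives the bound with $Nw_x^2$.

Using $s_+^2\le e^s$, we also get
$$N\,\mathbb E(|\bar A|-\tau)_+^2\le\frac{2e^{-3\kappa}}{Nz^2}=2\beta^2\eta\,e^{-3\kappa}\,\frac{e^\ell-1}{\kappa\ell}\le2\beta^2\eta\,e^{\ell-3\kappa}.$$
It remains to check that $\ell\le2\kappa$. This is clear if $\ell\le1$. If $\ell>1$, then $\gamma<t\le1$, so $Nt\ge1$ and $\kappa\ge\ell/2$. This proves (8).

**Step 4: thresholding.** Take $t$ as in Step 3. Suppose $\Delta=\theta$, and put $u_x=P_x-a_x$, so that $\sum_xu_x=\Delta$.

If $w_x\le t$, set $\hat P_x=a_x$. The squared error is at most $tu_x$.

Otherwise let $\hat P_x$ be the projection of $\bar Z_x-\tau$ onto $[a_x,b_x]$. If $\bar A$ were truncated to $[-\tau,\tau]$ and $\bar B$ were zero, this projection would lie in $[\max\{a_x,P_x-2\tau\},P_x]$. The projection is $1$-Lipschitz and its range has length $w_x$, so
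$$|\hat P_x-P_x|\le\min\{u_x,2\tau\}+\min\{w_x,(|\bar A|-\tau)_+\}+|\bar B|.$$
Square this and sum over $x$. By (8) and $\min\{u_x,2\tau\}^2\le2\tau u_x$,
$$N\,\mathbb E\sum_G(\hat P_x-P_x)^2\lesssim F(t)+\mu\lesssim F(t)+\Phi.\tag{9}$$
If $\Delta=\theta'$, argue in the same way with $u_x=b_x-P_x$, the default value $b_x$, and the projection of $\bar Z_x+\tau$.

**Step 5: the remaining values of $t$.** For $t>1$ we have $F(t)\ge F(1)$. If $Nt<1$ and $N\gamma<1$, then $\lambda>N+1\ge2$, and there are two cases.

- If $\theta\le\Phi$, use Step 4 with $1/N$ in place of $t$. Here $F(1/N)\le\Delta+F(t)\le\Phi+F(t)$.
- If $\theta>\Phi$, then $P_x\le1/(2\lambda)$ on $G$. The choice $\hat P_x=a_x$ gives $N\sum_G(\hat P_x-P_x)^2\le N\sum_GP_x^2\le\mu$.

So for every $t\ge0$, some estimator satisfies the final bound in (9) for all $P\in\mathcal P$. Set $\hat H_x=N\hat P_x$ on $G$. Since $\sum_G\operatorname{Var}H_x\le N\mu$, the error per user on $G$ is $\lesssim F(t)+\Phi$. Adding Step 1 and optimizing over $t$ completes the proof. □

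## Appendix B: Lower Bound in Theorem 1

**Step 1: $R_N\ge\Phi/10$.** Let $P^\circ=a+(\theta/W)w$. For each $x$, define $P^{(x)}$ by
$$P^{(x)}_x=a_x,\qquad P^{(x)}_{x'}=a_{x'}+\frac{\theta w_{x'}}{W-w_x}\quad(x'\ne x).$$
If $W=0$, take all of these equal to $a$. Since $W-w_x\ge\max\{\theta,W/2\}$, these priors lie in $\mathcal P$, and $P^{(x)}\le2P^\circ$ entrywise. For $x\in T$ we have $0<P^\circ_x\le a_x+\theta/2\le(1+a_x)/2\le3/4$.

Let $P^*$ attain (5), and put $P=(P^*+P^\circ)/2$. Fix $x\in T$, so that $P_x\le7/8$ and $P^{(x)}\le4P$. For an admissible $v$, let $r=\sum_{x'\ne x}P_{x'}v_{x'}$.

The left side of (1), applied to a prior that attains $b_x$, gives $v_{x'}\ge b_xv_x/\lambda$ for all $x'$. Hence $r\ge b_xv_x/(8\lambda)$. The right side of (1), applied to $P^{(x)}$, gives $v_x/\lambda\le a_xv_x+4r$. Together these give $r\ge g_xv_x/(8\lambda)$. Therefore
$$P_x\big(1-\pi(P,v)_x\big)\ge\Big(\frac1{P_x}+\frac{8\lambda}{g_x}\Big)^{-1}\ge\frac1{10}\min\{P^*_x,g_x/\lambda\}.$$

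Write $\pi^i=\pi(P,v^i)$. By conditional independence, every estimator of $H_x$ has MSE at least $\sum_i\mathbb E[\pi^i_x(1-\pi^i_x)]$ under $P$. Since $\mathbb E\pi^i_x=P_x$, this is at least $\frac N{10}\min\{P^*_x,g_x/\lambda\}$. Summing over $x\in T$ proves the claim.

**Step 2: a random family of priors.** Let $f=\inf F$. We may assume $f>0$, which forces $\Delta>0$. Put $t=f/(2N\Delta)$. Then $F(t)\ge f$ gives $V(t)\ge N\Delta t\,e^{\kappa(t)}$.

On the nonempty set $I=\{x\in G:w_x>t\}$, define
$$u_x=\max\big\{t,\min\{w_x,\sqrt{\eta/N}\}\big\},\qquad\alpha=\frac{\Delta t}{16\sum_Iu_x^2}.$$
Then $t\le u_x\le w_x$ and $\kappa(u_x)\le\kappa(t)+1$. Since $N\sum_Iu_x^2\ge V(t)$, we have $\alpha\le e^{-\kappa(t)}/16$.

Independently for $x\in I$, let $\xi_x=u_x/4$ with probability $\alpha$, and $\xi_x=0$ otherwise. Set $\xi_x=0$ off $I$, and write $|\xi|=\sum_x\xi_x$. Because $u_x\le u_x^2/t$, we have $\mathbb E|\xi|\le\Delta/64$. When $|\xi|\le\Delta$, define
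$$P^\xi=\begin{cases}a+\xi+(\Delta-|\xi|)w/W,&\theta\le\theta',\\ b-\xi-(\Delta-|\xi|)w/W,&\theta>\theta'.\end{cases}$$
This vector sums to $1$. It lies in $\mathcal P$ because $\xi_x\le w_x/4$ and $\Delta/W\le1/2$.

**Step 3: testing one coordinate.** Fix a protocol, an estimator $\hat P$ and a symbol $x\in I$. With probability at least $1/2$, the other coordinates of $\xi$ sum to at most $\Delta/2$. Fix such values. Both choices of $\xi_x$ then give priors in $\mathcal P$, which we call $P^0$ and $P^1$.

These priors differ by $\pm\frac{u_x}4(e_x-w/W)$, where $e_x$ is the unit vector at $x$. So $|P^1_x-P^0_x|\ge u_x/8$. By Lemma 2 and the chain rule, their transcript laws satisfy
$$D_{\rm KL}(\Pr\nolimits_1\|\Pr\nolimits_0)\le\kappa(u_x/2)\le\frac{\kappa(t)+1}2.$$

Let $E$ be the event that $\hat P_x$ is closer to $P^1_x$ than to $P^0_x$. If $\Pr_0(E)<\alpha$, data processing gives
$$\Pr\nolimits_1(E)\ln\frac1\alpha\le\frac{\kappa(t)+1}2+\ln2\le\frac12\ln\frac1\alpha.$$
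So either $\Pr_0(E)\ge\alpha$ or $\Pr_1(E^c)\ge1/2$. In both cases
$$(1-\alpha)\Pr\nolimits_0(E)+\alpha\Pr\nolimits_1(E^c)\ge\alpha/2.$$
On each of these two error events, $\hat P_x$ is off by at least $u_x/16$. Average over the other coordinates and sum over $x$ to get
$$\sup_{P\in\mathcal P}\mathbb E\sum_G(\hat P_x-P_x)^2\ge\mathbb E\Big[\mathbb 1\{|\xi|\le\Delta\}\sum_I(\hat P_x-P^\xi_x)^2\Big]\ge\sum_I\frac{\alpha u_x^2}{1024}=\frac{2^{-15}f}{N}.$$

**Step 4: return to counts.** Apply this bound to $\hat P=\hat H/N$. Since $\sum_G\operatorname{Var}H_x\le N\mu$, we get $2^{-15}f\le2R_N+2\mu$. By (7) and Step 1, $\mu\le2\Phi\le20R_N$. Hence $\Phi+f\lesssim R_N$. □

## Appendix C: Proof of Theorem 3

Here $a\le1/M$, so $T=\mathbb D$. Let $U$ be the uniform prior, which lies in $\mathcal P$, and put $n=M-1-\chi$. Norms are Euclidean. By Lemma 1 and convexity of $\|\cdot\|^2$, every admissible $v$ has $\chi(v)\le\chi$. Staircases are positive and nonconstant, so $0<\chi<M-1$.

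**Achievability.** Scale a maximizing staircase $v$ to have sum $1$. On input $x$, output a permutation $\sigma$ of $\mathbb D$ with probability $v_{\sigma(x)}/(M-1)!$. Every column is admissible by symmetry. Under $U$ the posterior is $\pi=(v_{\sigma(x)})_x$.

By symmetry, $\mathbb E[\|\pi-e_x\|^2\mid X=x]$ does not depend on $x$. It therefore equals the Bayes risk $1-\|v\|^2=n/M$. This gives $R_1\le n/M$.

Next, $\mathbb E[\pi_x|X=x]=\|v\|^2$, so symmetry gives $\mathbb E[\pi-U|X=x]=\frac{\chi}{M-1}(e_x-U)$. Thus $U+\frac{M-1}\chi(\pi-U)$ is conditionally unbiased for $e_X$. Since $\|\pi-U\|^2=\chi/M$, its MSE is
$$\frac{(M-1)^2}{M\chi}-\frac{M-1}M=\frac{(M-1)n}{M\chi}.$$
Summing these estimates over users bounds every $R_N$ by this value.

**Converse for one user.** Under $U$, a column $v$ leaves posterior variance $(M-1-\chi(v))/M\ge n/M$. So $R_1\ge n/M$.

**Converse for many users.** If $a<b$, then $a<1/M<b$, so $U$ is interior to $\mathcal P$ in the hyperplane $\sum_xP_x=1$. We take gradients and divergences in $P$ within this hyperplane.

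Scale an admissible $v$ so that $\langle U,v\rangle=1$. At $P=U$, the gradient of $\ln\langle P,v\rangle$ is $v-\mathbf 1$, with squared norm $M\chi(v)$. The Jacobian of (3) is $\operatorname{diag}(v)-vv^{\mathsf T}/M$. This symmetric matrix annihilates $\mathbf 1$, so $\operatorname{div}\pi$ equals its trace, $M-1-\chi(v)$.

Fix $\delta\in(0,n)$. The scaled admissible vectors form a compact set. Hence on some ball around $U$ in $\mathcal P$, every admissible $v$ satisfies
$$1-\|\pi\|^2\ge\frac{n-\delta}M,\qquad\operatorname{div}\pi\ge n-\delta,\qquad\|\nabla\ln\langle P,v\rangle\|^2\le M\chi+\delta.$$
Draw $P$ from a smooth density $\varphi$ with compact support in this ball and finite Fisher information $I_\varphi=\mathbb E\|\nabla\ln\varphi\|^2$.

Take any sequential protocol and estimator. After a projection we may assume $\sum_x\hat H_x=N$. Let $\psi=\sum_i\pi(P,v^i)$, the mean of $H$ given $P$ and the transcript. Then
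$$\mathbb E\|\hat H-H\|^2\ge\frac{N(n-\delta)}M+\mathbb E\|\hat H-\psi\|^2.$$

Let $s=\nabla\ln\varphi(P)+\sum_i\nabla\ln\langle P,v^i\rangle$. Given $P$, the terms of the sum are martingale differences, so $\mathbb E\|s\|^2\le I_\varphi+N(M\chi+\delta)$. Integration by parts in $P$, for each transcript, gives
$$\mathbb E\langle\hat H-\psi,s\rangle=\mathbb E\operatorname{div}\psi\ge N(n-\delta).$$
By the Cauchy–Schwarz inequality,
$$R_N\ge\frac{n-\delta}M+\frac{N(n-\delta)^2}{I_\varphi+N(M\chi+\delta)}.$$
Let $N\to\infty$ and then $\delta\to0$. The right side tends to $\frac nM+\frac{n^2}{M\chi}=\frac{(M-1)n}{M\chi}$, which matches the upper bound. □
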